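# Last-iterate error rates for Monte Carlo EM and its incremental version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonasymptotic bounds for stochastic EM algorithms with a general non-convex objective rely on a randomized termination time. We bound the last iterate instead. The model is a curved exponential family with a Lipschitz E step, a uniformly well-conditioned M step and an objective bounded below, and the posterior draws are exact. We assume no convexity, no Łojasiewicz inequality, and no density or non-degeneracy of the Monte Carlo noise.

When the M step has a Lipschitz Jacobian, Monte Carlo EM with $M$ draws per iteration has expected squared mean field $O(\sqrt M/K)$ at iteration $K$. This holds for $qK^{2/3}\le M\le K^{1-a}$, where $q$ is the dimension and $a>0$ is fixed. The constant depends neither on $q$ nor on the number $n$ of examples. For every $M$, we prove a worst-case lower bound of order $(1\wedge\sqrt M/K)+1/M$. For fixed $n$ and $q$, the best rate over constant batch sizes is therefore exactly $K^{-2/3}$, while exact EM has no uniform rate. In an explicit range of parameters, incremental Monte Carlo EM obeys the corresponding bound with $K$ counted in epochs.

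**Keywords:** Monte Carlo EM, incremental EM, non-convex optimization, last iterate, entropy production.

## 1 Introduction

The Expectation Maximization (EM) algorithm (Dempster et al., 1977) fits a latent variable model by alternating a conditional expectation and an optimization. When the expectation has no closed form, it is replaced by an average over posterior draws. This gives Stochastic EM (Celeux and Diebolt, 1985) and Monte Carlo EM (MCEM; Wei and Tanner, 1990). For large data sets, one may refresh the contribution of a single example at each iteration, following Neal and Hinton (1998).

The classical theory of MCEM is asymptotic (Fort and Moulines, 2003). The nonasymptotic theory follows Ghadimi and Lan (2013): it controls the mean field $h$, whose zeros are the fixed points of EM, at an iterate drawn at random from the path. See Karimi et al. (2019), Fort et al. (2021), Karimi and Li (2022) and Fort and Moulines (2023).

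Our starting point is the analysis of Perturbed FIEM in [P], which treats the Monte Carlo error and the termination rule together. For a termination law $(p_k)$, its Proposition 18 has a leading term proportional to $n^{2/3}\max_kp_k$, to which the Monte Carlo errors add positive terms. This suggests that more simulation is always better. It also gives no decay for the most common rule, which is to run $K$ iterations and return the last one.

There is a real obstruction here. Drori and Shamir (2020, Theorem 1) show that the last iterate of gradient descent has no uniform rate on smooth non-convex functions, and that stochastic gradient descent has no dimension-free one.

We show that the Monte Carlo error of EM removes this obstruction. Under H1–H3 below, with $M$ exact draws per iteration and $qK^{2/3}\le M\le K^{1-a}$, MCEM satisfies
$$\mathbb E\|h(\widehat S^K)\|^2\le C\sqrt M/K$$
(Theorem 2). This order is attained (Proposition 3), so in this range the worst-case error *increases* with the accuracy of the E step. Theorem 5 and Proposition 6 give the counterparts for incremental MCEM. The latent variables may be discrete and the posterior covariance may be singular. We know of no earlier last-iterate rate for these algorithms in this generality.

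The proofs rest on the fact that both algorithms nearly satisfy detailed balance. They produce total entropy of order $M$, and a Markov chain with this budget cannot single out iteration $K$ among its neighbours (Theorem 1). That precise timing costs entropy is the idea of the thermodynamic uncertainty relations (Barato and Seifert, 2015; Liu et al., 2020). Theorem 1 is a discrete-time inequality of this type which needs no holding probability. We also use the time-reversal identity of Crooks (1999), the free energy of Neal and Hinton (1998), and the Bregman form of EM (Kunstner et al., 2021). The lower bounds adapt the timed cliff of Drori and Shamir (2020).

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For finite measures, $\mathsf d^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It is at most the $L^1$ distance and, for probability measures, at most $\mathrm{KL}(Q|Q')$. Constants $C$ may change from line to line; $C_p$ may also depend on $p$.

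## 2 Monte Carlo EM algorithms for finite-sum optimization

### 2.1 The model in the expectation space

The objective is
$$F(\theta)=\mathsf R(\theta)-\frac1n\sum_{i=1}^nA_i(\phi(\theta)),\qquad A_i(\eta)=\log\int e^{\langle s_i(z),\eta\rangle}\mu_i(dz),$$
where $\phi$ and $s_i$ take values in $\mathbb R^q$ and the $\mu_i$ are $\sigma$-finite measures. The posterior $p_i(\cdot;\theta)$ is the probability measure proportional to $e^{\langle s_i,\phi(\theta)\rangle}\mu_i$. Let $\bar s_i(\theta)$ be the posterior mean of $s_i$, and $\bar s=n^{-1}\sum_i\bar s_i$.

**H1.** *Each $A_i(\phi(\theta))$ is finite. For every $s\in\mathbb R^q$, the function $\theta\mapsto\mathsf R(\theta)-\langle s,\phi(\theta)\rangle$ has a unique minimizer $\mathsf T(s)$. The map $\Phi=\phi\circ\mathsf T$ is $C^1$, and its Jacobian $B(s)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.*

Set $V=F\circ\mathsf T$ and $h(s)=\bar s\circ\mathsf T(s)-s$. Since $\nabla V=-Bh$, a bound on $h$ is also a bound on $\nabla V$.

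**H2.** *Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz, and the initial point satisfies $V(s_{\rm init})-\inf V\le\Delta$.*

**H3.** *$B$ is $L_B$-Lipschitz.*

The regularity conditions in H1 and H2 are among those of Fort et al. (2021). H3 is additional and is used only for MCEM. It holds with $L_B=0$ when $\Phi$ is affine, as when estimating the mean of Gaussian random effects with known covariance.

### 2.2 Description of the algorithms

Fix an integer $m\ge1$ and set $M=nm$. Let $\mathrm{MC}_i(s)$ denote the average of $s_i$ over $m$ fresh independent draws from $p_i(\cdot;\mathsf T(s))$.

> **Algorithm 1: MCEM**
> **Data:** $K$, $m$, $s_{\rm init}$. **Result:** $\widehat S^K$.
> Set $\widehat S^0=s_{\rm init}$.
> For $k=0,\dots,K-1$, set $\widehat S^{k+1}=n^{-1}\sum_i\mathrm{MC}_i(\widehat S^k)$.

> **Algorithm 2: incremental MCEM**
> **Data:** $K$, $m$, $s_{\rm init}$. **Result:** $\widehat S^K$, where $\widehat S^k=n^{-1}\sum_i\widetilde{\mathsf S}_{k,i}$.
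> Set $\widetilde{\mathsf S}_{0,i}=\mathrm{MC}_i(s_{\rm init})$ for every $i$.
> For $k=0,\dots,K-1$, draw an independent uniform index $I_{k+1}$, replace that entry by $\mathrm{MC}_{I_{k+1}}(\widehat S^k)$, and keep the others.

Algorithm 1 is Perturbed FIEM with all the data in one block and unit step size. Algorithm 2 keeps the memory of Perturbed FIEM and uses its mean as the iterate.

## 3 Error rates at a deterministic termination time

### 3.1 A general result

Let $P$ be a Markov kernel on a Euclidean space. We measure the irreversibility of the chain started at $x$ by
$$\Sigma_K(x)=\sum_{k=0}^{K-1}\mathsf d^2\big(\mathrm{Law}_x(X_k,X_{k+1}),\mathrm{Law}_x(X_{k+1},X_k)\big).$$

**Theorem 1.** *Let $a\in(0,1)$ and $1\le M\le K^{1-a}$. Let $(X_k)$ be a chain with kernel $P$ and let $f\ge0$ be measurable. Assume that, for all $p\ge1$ and $k\le K+1$,*
$$\|f(X_k)\|_p\le c_p,\qquad\|\Sigma_K(X_k)\|_p\le c_pM.$$
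*Then $|\mathbb Ef(X_K)-\mathbb Ef(X_{K+1})|\le C\sqrt M/K$, where $C$ depends only on $a$ and $(c_p)$.*

The proof is in Section 5.1. When $f$ is a Lyapunov function, the theorem bounds its expected decrease at one given iteration. A telescoping argument bounds only the average decrease.

### 3.2 Monte Carlo EM

**Theorem 2.** *Assume H1–H3 and $n^{-1}\sum_iL_i\le L$. Let $a\in(0,1/3)$ and*
$$qK^{2/3}\le M\le K^{1-a}.\tag{1}$$
*Then Algorithm 1 satisfies*
$$\mathbb E\|h(\widehat S^K)\|^2\le C\,\frac{\sqrt M}{K},$$
*where $C$ depends only on $a,v_{\min},v_{\max},L,L_B,\Delta$.*

The proof is in Section 5.3. Let $\mathcal C$ be the class of models and initial points satisfying H1–H3 with $v_{\min}=1/2$, $v_{\max}=L_i=3/2$, $L_B=1$ and $\Delta=6$.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for all $n,m,q,K\ge1$, some element of $\mathcal C$ gives, for Algorithm 1,*
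$$\mathbb E\|h(\widehat S^K)\|^2\ge c\Big(1\wedge\frac{\sqrt M}K\Big)+\frac cM.$$
*For exact EM, the same holds with $M=\infty$.*

The proof is in Section 5.5. Taking $m=\lceil qK^{2/3}/n\rceil$ and $a=1/6$ in Theorem 2, and minimizing the lower bound over $M$, gives the optimal rate.

**Corollary 4.** *For fixed $n$ and $q$, as $K\to\infty$, Algorithm 1 satisfies*
$$\inf_m\ \sup_{\mathcal C}\ \mathbb E\|h(\widehat S^K)\|^2\asymp K^{-2/3}.$$

For fixed $n$ and $q$, a worst-case accuracy $\epsilon$ at the last iterate thus requires $M\gtrsim\epsilon^{-1}$ and $K\gtrsim\epsilon^{-3/2}$, and these orders suffice. Uniform random termination needs only $K\asymp\epsilon^{-1}$ with the same $M$, by summing (9) below. The price of a deterministic termination is a factor $\epsilon^{-1/2}$.

For Stochastic EM ($m=1$) in fixed dimension, the last iterate has accuracy $O(1/n)$ at $K=\lfloor(n/q)^{3/2}\rfloor$.

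### 3.3 Incremental Monte Carlo EM

**Theorem 5.** *Assume H1, H2 and $\max_iL_i\le L$, and let $a\in(0,1)$. There exist $n_0$ and $C$, depending only on $a,q,v_{\min},v_{\max},L,\Delta$, such that if*
$$n\ge n_0,\qquad m\ge\log K,\qquad K/n^2\le M\le K^{1-a},\tag{2}$$
*then Algorithm 2 satisfies*
$$\mathbb E\|h(\widehat S^K)\|^2\le C\Big(\frac{n\sqrt M}K+\frac1M\Big).$$

**Proposition 6.** *Let $q=1$. There is $c>0$ such that, if (2) holds, $n\ge1/c$ and $1/c\le K/n\le cM^{3/2}$, then for some element of $\mathcal C$ and some $k\in[K,4K]$, Algorithm 2 satisfies $\mathbb E|h(\widehat S^k)|^2\ge c\,(1\wedge n\sqrt M/K)$.*

The proofs are in Sections 5.4 and 5.5. As in [P], one may ask for an accuracy of order $n^{-u}$. For $1<u\le2$, Theorem 5 provides it with $M\asymp n^u$ and $K\asymp n^{1+3u/2}$.

## 4 Conclusion

In an exponential family, the E step and its Monte Carlo error derive from the same log-partition function. This link gives the last iterate a guarantee that exact EM lacks. Our results use exact draws, a constant batch size, and an iterate that is an average of the current draws. They do not cover Markov chain Monte Carlo E steps, or Perturbed FIEM with step sizes below one.

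## 5 Proofs

### 5.1 Proof of Theorem 1

Let $J=\lceil2/a\rceil$. The claim is trivial for $K<J$, so let $\ell=\lfloor K/J\rfloor\ge1$. Set $\delta_N=P^Nf-P^{N+1}f$.

Let $Q$ be a law on pairs, $Q^\top$ its image under the swap, and $g$ an antisymmetric function. The Cauchy–Schwarz inequality gives
$$\Big|\int g\,dQ\Big|=\frac12\Big|\int g\,(dQ-dQ^\top)\Big|\le\mathsf d(Q,Q^\top)\,\|g\|_{L^2(Q)}.\tag{3}$$

Fix $N\in[\ell,K]$ and $x$ such that $P^Nf^2(x)$ and $P^{N+1}f^2(x)$ are finite. For $k<\ell$ and $u=P^{N-k}f$,
$$\delta_N(x)=\mathbb E_x[u(X_k)-u(X_{k+1})].$$
The second moment of the integrand is
$$\mathbb E_x\delta_{N-k}(X_k)^2+\mathbb E_x\mathrm{Var}(u(X_{k+1})\mid X_k).$$
The process $\delta_{N-k}(X_k)$ is a martingale, so the first term is at most $P^\ell\delta_{N-\ell}^2(x)$. The second terms are the variances of the increments of the Doob martingale of $f(X_{N+1})$. Their sum over $k$ is at most $P^{N+1}f^2(x)$.

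Apply (3), sum over $k<\ell$, and use the Cauchy–Schwarz inequality:
$$\ell\,|\delta_N(x)|\le\Sigma_K(x)^{1/2}\big(P^{N+1}f^2(x)+\ell\,P^\ell\delta_{N-\ell}^2(x)\big)^{1/2}.$$
Let $e_N(p)=\|\delta_N(X_{K-N})\|_p$, which is at most $2c_p$. At $x=X_{K-N}$, the Hölder and Jensen inequalities give
$$e_N(p)\le\sqrt{c_pM}\Big(\frac{c_{2p}}\ell+\frac{e_{N-\ell}(2p)}{\sqrt\ell}\Big).$$
Iterate $J$ times from $N=K$ and $p=1$. Since $M/\ell\le CK^{-a}$, we obtain
$$e_K(1)\le C\big(\sqrt M/K+K^{-aJ/2}\big)\le C\sqrt M/K.$$
The left-hand side dominates $|\mathbb Ef(X_K)-\mathbb Ef(X_{K+1})|$. ∎

### 5.2 Preliminary results

Add a constant to $\mathsf R$ so that $\inf V=0$. Define
$$\Psi(s)=\max_\theta\{\langle s,\phi(\theta)\rangle-\mathsf R(\theta)\},\qquad D(y,x)=\Psi(y)-\Psi(x)-\langle\Phi(x),y-x\rangle.$$
The convex function $\Psi$ has the continuous subgradient $\Phi$, so $\nabla\Psi=\Phi$. Hence $D(y,x)$ lies between $v_{\min}\|y-x\|^2/2$ and $v_{\max}\|y-x\|^2/2$, and $\Phi$ is onto $\mathbb R^q$. Each $A_i$ is therefore finite and smooth on $\mathbb R^q$.

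Differentiating $\nabla A_i\circ\Phi=\bar s_i\circ\mathsf T$ gives $\|\nabla^2A_i\|\le L_i/v_{\min}$. Consequently, the error of $\mathrm{MC}_i$ is centered and sub-Gaussian with variance proxy $L_i/(mv_{\min})$.

With $A=n^{-1}\sum_iA_i$, we have $V(s)=\langle s,\Phi(s)\rangle-\Psi(s)-A(\Phi(s))$. The convexity of $A$ yields
$$V(y)-V(x)\le\langle y-\bar s\circ\mathsf T(x),\Phi(y)-\Phi(x)\rangle-D(y,x).\tag{4}$$
Taking $y=\bar s\circ\mathsf T(x)$ shows that $\|h\|^2\le2V/v_{\min}$.

Let $\nu_i$ be the image of $\mu_i^{\otimes m}$ under the average of $s_i$. Let $\nu$ be the image of $\bigotimes_i\nu_i$ under the mean, and set $\lambda=e^{M\Psi}\nu$. The kernel of Algorithm 1 is
$$P(x,dy)=e^{M\langle y,\Phi(x)\rangle-MA(\Phi(x))}\nu(dy)=e^{MV(x)-MD(y,x)}\lambda(dy).\tag{5}$$

**Lemma 7.** *For all $t>0$ and $y\in\mathbb R^q$,*
$$\int e^{MV(x)-tM\|x-y\|^2}\lambda(dx)\le e^{qv_{\max}/2}\big(2+\sqrt{\pi/t}\big)^q.$$

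*Proof.* Let $\mathcal Q$ be a cube of side $M^{-1/2}$. For every $z\in\mathcal Q$, (5) gives $1\ge P(z,\mathcal Q)\ge e^{MV(z)-qv_{\max}/2}\lambda(\mathcal Q)$. Hence $\int_{\mathcal Q}e^{MV}d\lambda\le e^{qv_{\max}/2}$. Sum over the cubes of a grid with a vertex at $y$, using $2\sum_{j\ge0}e^{-tj^2}\le2+\sqrt{\pi/t}$ in each coordinate. ∎

In particular, when $M\le K$ and $K\ge2$,
$$\int e^{MV(x)-\|x-y\|^2/K^2}\lambda(dx)\le K^{Cq}.\tag{6}$$
Let $\Pi$ be a measure whose image under a map $S$ is at most $\lambda$. For a probability measure $\rho$, write $\mathrm{Ent}(\rho)=\int\log(d\rho/d\Pi)\,d\rho$. Since $V\ge0$, (6) and Jensen's inequality give
$$\mathrm{Ent}(\rho)\ge-Cq\log K-K^{-2}\int\|S-y\|^2d\rho.\tag{7}$$
When the last integral is finite, the negative part of the log-density is integrable.

### 5.3 Proof of Theorem 2

Write $X_k=\widehat S^k$ and $\xi_{k+1}=X_{k+1}-\bar s\circ\mathsf T(X_k)$. Set $\beta=q^{3/2}/\sqrt M$. Sub-Gaussianity and (1) give
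$$\big\|\,\|\xi_k\|^2\big\|_p\le C_pq/M,\qquad K\beta\le M,\qquad\beta\le1,\qquad q\log K\le CM.\tag{8}$$
By (4),
$$V(X_{k+1})\le V(X_k)-\frac{v_{\min}}4\|X_{k+1}-X_k\|^2+C\|\xi_{k+1}\|^2.\tag{9}$$
This settles the case of bounded $K$, so we assume that $K$ is large. Summing (9) also shows that, from any starting point $x_0$ and for $k\le K+2$,
$$\big\|\,\|X_k-x_0\|^2\big\|_p\le C_pK^2(1+V(x_0)).\tag{10}$$

**Step 1: approximate detailed balance.** Set $\Pi=e^{-MV}\lambda$. By (5),
$$\Pi(dx)P(x,dy)=e^{-MD(y,x)}\lambda(dx)\lambda(dy).$$
The only asymmetry is $\omega(x,y)=M(D(x,y)-D(y,x))$. By Taylor's formula and H3, $|\omega|\le ML_B\|x-y\|^3/6$. Define
$$\widehat P(y,dx)=e^{\omega(x,y)\mathbf 1\{V(x)\ge V(y)\}}P(y,dx),\qquad w(x,y)=\omega(x,y)\mathbf 1\{V(x)<V(y)\}.$$
Then
$$\Pi(dx)P(x,dy)=e^{w(x,y)}\,\Pi(dy)\widehat P(y,dx).\tag{11}$$
We claim that
$$\|w(X_k,X_{k+1})\|_p\le C_p\beta,\qquad\sup_y\int|\widehat P-P|(y,dx)\le C\beta.\tag{12}$$

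If $V(X_{k+1})>V(X_k)$, then (4) forces $\|X_{k+1}-X_k\|\le2(v_{\max}/v_{\min})\|\xi_{k+1}\|$. The first bound follows from (8).

For the second bound, only the set $\{V(x)\ge V(y)\}$ contributes. Put $r=M\|x-y\|^2$. On this set, both kernels are at most $e^{MV(x)-v_{\min}r/2}\lambda(dx)$. The region $r>C_0q$ therefore contributes at most
$$\frac C{\sqrt M}\int_{r>C_0q}r^{3/2}e^{MV-v_{\min}r/2}d\lambda\le\frac C{\sqrt M}\,e^{-v_{\min}C_0q/8}\int e^{MV-v_{\min}r/4}d\lambda.$$
By Lemma 7, this is at most $C/\sqrt M$ for a large $C_0$ depending only on $v_{\min},v_{\max}$. In the region $r\le C_0q$ we have $|\omega|\le C\beta$, so the contribution is at most $e^{C\beta}-1\le C'\beta$. This proves (12).

**Step 2: total irreversibility.** Start the chain at any $x_0$. For $k\ge1$, its law $\rho_k$ has a positive density $g_k$ with respect to $\Pi$, and
$$\log g_1(y)\le MV(x_0)+MV(y).\tag{13}$$
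By (7)–(10) and (13), for $1\le k\le K+1$,
$$\mathrm{Ent}(\rho_1)\le CM(1+V(x_0)),\qquad\mathrm{Ent}(\rho_k)\ge-CM(1+V(x_0)).$$

Consider the three measures in $(x,y)$
$$Q_k=\rho_k(dx)P(x,dy),\qquad\widehat Q_k=\rho_{k+1}(dy)\widehat P(y,dx),\qquad Q'_k=\rho_{k+1}(dy)P(y,dx).$$
By (11), $Z=dQ_k/d\widehat Q_k=g_k(x)e^{w(x,y)}/g_{k+1}(y)$. The measure $\widehat Q_k$ is finite, so the negative part of $\log Z$ is $Q_k$-integrable. By induction, all the entropies above are finite.

Using $2(1-Z^{-1/2})\le\log Z$ and (12), we get
$$\mathsf d^2(Q_k,\widehat Q_k)\le\int\log Z\,dQ_k+C\beta\le\mathrm{Ent}(\rho_k)-\mathrm{Ent}(\rho_{k+1})+C\beta.$$
Moreover $\mathsf d^2(\widehat Q_k,Q_k')\le C\beta$. Since $K\beta\le M$,
$$\sum_{k=1}^K\mathsf d^2(Q_k,Q'_k)\le CM(1+V(x_0)).$$

The measure $Q_k(dx,dy)P(y,dz)$ is the law of $(X_k,X_{k+1},X_{k+2})$, while $Q'_k(dx,dy)P(y,dz)$ is symmetric in $x$ and $z$. Hence the law of $(X_k,X_{k+2})$ is within distance $2\mathsf d(Q_k,Q'_k)$ of its swap. The term $k=0$ contributes at most 2. For the kernel $P^2$, we have shown that
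$$\Sigma_{\lfloor K/2\rfloor}(x_0)\le CM(1+V(x_0)).\tag{14}$$

**Step 3: moments of $V$.** Inequality (9) alone allows $V$ to rise by $Kq/M$, which is large. Time reversal excludes this. Let $x_0=s_{\rm init}$, let $1\le k\le K+2$, and set
$$Y=\frac1{g_1(X_1)}\exp\Big(2MV(X_k)-\frac{\|X_k-x_0\|^2}{K^2}-\sum_{j=1}^{k-1}w(X_j,X_{j+1})\Big).$$
Reverse each transition with (11), and then use (12), (6) and (8):
$$\mathbb EY\le(1+C\beta)^k\int e^{2MV(x)-\|x-x_0\|^2/K^2}\Pi(dx)\le e^{CM}.$$
Thus $\|(\log Y)_+\|_p\le C_pM$. Solve the definition of $Y$ for $2MV(X_k)$, and bound the remaining terms by (8)–(10), (12) and (13). This gives
$$\|V(X_k)\|_p\le C_p.\tag{15}$$

**Step 4: conclusion.** Apply Theorem 1 to the kernel $P^2$ and the iterates with the parity of $K$. Take $f=V$, the horizon $\lfloor K/2\rfloor$, and $a/2$ in place of $a$. By (14) and (15),
$$\mathbb EV(X_K)-\mathbb EV(X_{K+2})\le C\sqrt M/K.$$
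Since $h(X_K)=\mathbb E[X_{K+1}-X_K\mid X_K]$, two applications of (9) give
$$\mathbb E\|h(X_K)\|^2\le C\big(\sqrt M/K+q/M\big).$$
Finally, $q/M\le K^{-2/3}\le\sqrt M/K$ by (1). ∎

### 5.4 Proof of Theorem 5

Constants may now depend on $q$. The Markov chain $X_k$ is the memory, with states $x=(x_1,\dots,x_n)$. A bar denotes the mean over $i$. The kernel is $n^{-1}\sum_iP_i$, where $P_i$ refreshes entry $i$. Set
$$\Pi(dx)=e^{M\Psi(\bar x)}\bigotimes_i\nu_i(dx_i).$$
Its image under $x\mapsto\bar x$ is $\lambda$.

**Step 1: comparison with a Gibbs sampler.** Let $G_i$ resample entry $i$ from its conditional law under $\Pi$. Expanding $\Psi(\bar y)$ at $\bar x$ shows that
$$G_i(x,dy)\propto e^{U}P_i(x,dy),\qquad U=MD(\bar y,\bar x).$$
Set $r_i(x)=\bar s_i\circ\mathsf T(\bar x)-x_i$. We claim that, for $n\ge n_0$, the kernel $G_i$ is well defined and
$$\kappa_i(x):=\log\int\frac{dP_i(x,\cdot)}{dG_i(x,\cdot)}\,dP_i(x,\cdot)\le C\,\frac{1+m\|r_i(x)\|^2}{n^2}.\tag{16}$$

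Write $y_i-x_i=r_i+\xi$, and put $\zeta=\sqrt m\|\xi\|$ and $\alpha=\sqrt m\|r_i\|/n$. Then $\mathbb Ee^{c\zeta^2}\le C$ for some $c>0$. The variable $U$ differs from its value at $\xi=0$ by at most $Z=v_{\max}(\alpha\zeta+\zeta^2/n)$. With $U'$ an independent copy of $U$,
$$e^{\kappa_i}=\mathbb Ee^U\,\mathbb Ee^{-U}=\mathbb E\cosh(U-U')\le\mathbb E\cosh(2Z).$$
If $\alpha\le1$, use $\cosh t\le1+t^2e^t$ for $t\ge0$. If $\alpha>1$, use $2Z\le C\alpha^2+c\zeta^2$. In both cases (16) follows for $n\ge n_0$. By Jensen's inequality, $\kappa_i(x)$ also bounds $\mathrm{KL}(P_i(x,\cdot)|G_i(x,\cdot))$.

**Step 2: free energy.** Let $t_i$ be the point at which entry $i$ was simulated. Put $u_i=\bar s_i\circ\mathsf T(t_i)$ and $e_i=x_i-u_i$, and define
$$W=\frac1n\sum_i\{\langle u_i,\Phi(t_i)\rangle-A_i(\Phi(t_i))\}-\Psi(\bar u),$$
$$d_i(s)=A_i(\Phi(s))-A_i(\Phi(t_i))-\langle u_i,\Phi(s)-\Phi(t_i)\rangle.$$
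As $A_i$ is convex with bounded Hessian, $d_i(s)\ge c\|\bar s_i\circ\mathsf T(s)-u_i\|^2$. Direct substitution gives
$$\frac1n\sum_id_i(s)=W-V(s)+D(\bar u,s).\tag{17}$$
Taking $s=\bar u$ shows that $W\ge0$. Taking $s=s_{\rm init}$ at time 0 shows that $W_0\le\Delta$.

When entry $I=I_{k+1}$ is refreshed, $u_I$ becomes $u'_I=\bar s_I\circ\mathsf T(\widehat S^k)$. By the convexity of $\Psi$,
$$n(W_{k+1}-W_k)\le-d_I(\widehat S^k)+\langle\Phi(\widehat S^k)-\Phi(\bar u),u'_I-u_I\rangle\le-\tfrac12d_I(\widehat S^k)+C\|\bar e_k\|^2.\tag{18}$$
Write $R_k=r_I(X_k)=u'_I-u_I-e_{k,I}$. Then $n(\widehat S^{k+1}-\widehat S^k)=R_k+\xi_{k+1}$, where $\xi_{k+1}$ is the new Monte Carlo error. Summing (18) gives the pathwise bound
$$\sum_{k<N}\|R_k\|^2\le CnW_0+C\sum_{k<N}\big(\|\bar e_k\|^2+\|e_{k,I_{k+1}}\|^2\big).\tag{19}$$

Given the whole index sequence, $e_{k,1},\dots,e_{k,n}$ are distinct terms of a martingale difference sequence. Thus, conditionally on the indices,
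$$\big\|\,\|e_{k,i}\|^2\big\|_p\le C_p/m,\qquad\mathbb E\|\bar e_k\|^2\le C/M.\tag{20}$$

**Step 3: moments.** We prove that
$$\|V(\widehat S^k)\|_p+\|W_k\|_p\le C_p\qquad(k\le4K).\tag{21}$$
Let $\mathcal K=\sum_{j<k}\kappa_{I_{j+1}}(X_j)$. By (16), (19), (20) and (2),
$$\|\mathcal K\|_p\le C_p(K/n^2+m/n)\le C_pM.$$
The same estimates bound $\|\widehat S^k-s_{\rm init}\|^2/K^2$ by $C_p$ in $L^p$.

Let $\mathcal L$ be the product of the ratios $dP_{I_{j+1}}/dG_{I_{j+1}}$ along the first $k$ transitions. Define
$$Y_1=\mathcal L^{-1}\exp\big(MV(\widehat S^k)-\|\widehat S^k-s_{\rm init}\|^2/K^2\big),\qquad Y_2=\mathcal Le^{-\mathcal K}.$$
The law of $X_0$ has density $e^{MV(s_{\rm init})-MD(\bar x,s_{\rm init})}\le e^{M\Delta}$ with respect to $\Pi$, and every $G_i$ preserves $\Pi$. Hence $\mathbb EY_1\le e^{CM}$ by (6). Also $\mathbb EY_2=1$. Taking the logarithm of $Y_1Y_2$ proves the bound on $V$.

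By (17), the mean over $i$ of $W_k\wedge\frac{d_i(\widehat S^k)}{2n}$ is at least $(W_k-V(\widehat S^k))/(2n)$. Therefore
$$\mathbb E\Big(W_k-\frac{d_{I_{k+1}}(\widehat S^k)}{2n}\Big)_+^p\le\mathbb EW_k^p-\frac1{2n}\mathbb E\big[W_k^{p-1}(W_k-V(\widehat S^k))\big].$$
If $\|W_k\|_p\ge2\|V(\widehat S^k)\|_p$, then Hölder's inequality, (18) and (20) give
$$\|W_{k+1}\|_p\le\Big(1-\frac1{4np}\Big)\|W_k\|_p+\frac{C_p}n.$$
In all cases $\|W_{k+1}\|_p\le\|W_k\|_p+C_p/n$. This proves (21). It also settles the theorem for bounded $K$, so we now take $K$ large.

**Step 4: total irreversibility.** Start from any memory $x$ with any points $t_i$, and set
$$\Gamma=1+W+\frac1n\sum_i\|e_i\|^2.$$
We show that $\Sigma_K(x)\le CM\Gamma$.

Inequalities (18) and (19) still hold. An initial entry survives $k$ steps with probability $(1-1/n)^k$, so $n^{-1}\sum_i\mathbb E\|e_{k,i}\|^2\le(1-1/n)^k\Gamma+C/m$. It follows that
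$$\sum_{k<N}\mathbb E\big(\|R_k\|^2+\|\xi_{k+1}\|^2\big)\le C(n\Gamma+N/m).\tag{22}$$
Let $b=\lceil6n\log K\rceil\le7M$. By (18) and (22),
$$\mathbb EW_b\le C\Gamma,\qquad\mathbb E\max_{k\le b}\|\widehat S^k-\widehat S^0\|^2\le C\Gamma\log K.\tag{23}$$

Let $\mathcal A$ be the event that every entry is refreshed during the first $b$ steps. Then $\mathbb P(\mathcal A^c)\le K^{-5}$. For $k\ge b$, let $\rho_k$ be the law of $X_k$ given $\mathcal A$. This conditioning at most doubles the expectation of a nonnegative variable.

To bound $\mathrm{Ent}(\rho_b)$, fix an index sequence in $\mathcal A$. Compare the joint law of the $b$ simulated entries with the measure obtained by replacing the last transition of each entry $i$ by $\nu_i$. Under that measure, the final memory has marginal $\bigotimes_i\nu_i$. The data processing inequality and convexity give, with all quantities taken at time $b$,
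$$\begin{aligned}\mathrm{Ent}(\rho_b)&\le M\,\mathbb E\Big[\frac1n\sum_i\{\langle x_i,\Phi(t_i)\rangle-A_i(\Phi(t_i))\}-\Psi(\bar x)\,\Big|\,\mathcal A\Big]\\&\le M\,\mathbb E\Big[W_b+\frac1n\sum_i\langle e_i,\Phi(t_i)-\Phi(\bar u)\rangle\,\Big|\,\mathcal A\Big]\le CM\Gamma.\end{aligned}$$
For the last inequality, note that on $\mathcal A$ each $t_i$ is one of $\widehat S^0,\dots,\widehat S^{b-1}$, and that $\bar u=\widehat S^b-\bar e$. Then use the Cauchy–Schwarz inequality, (23), $\mathbb E[\|e_i\|^2\mid\mathcal A]\le C/m$ and $m\ge\log K$. By (7) and (22), we also have $\mathrm{Ent}(\rho_k)\ge-CM\Gamma$ for $b\le k\le K$.

The laws $\rho_k$, $\rho_kP_i$ and $\rho_kG_i$ have the same marginal outside entry $i$. The chain rule for entropy therefore gives
$$\begin{aligned}\mathrm{Ent}(\rho_kP_i)&=\mathrm{Ent}(\rho_k)-\mathrm{KL}(\rho_k|\rho_kG_i)+\mathrm{KL}(\rho_kP_i|\rho_kG_i)\\&\le\mathrm{Ent}(\rho_k)-\mathrm{KL}(\rho_k|\rho_kG_i)+\rho_k(\kappa_i).\end{aligned}$$
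All terms are finite by (7) and induction.

The measure $(\rho_kG_i)(dx)G_i(x,dy)$ is symmetric. The divergence of $\rho_k(dx)P_i(x,dy)$ from it is at most $\mathrm{KL}(\rho_k|\rho_kG_i)+\rho_k(\kappa_i)$. Average over $i$ and use convexity. The law $Q_k$ of $(X_k,X_{k+1})$ given $\mathcal A$ then satisfies
$$\mathsf d^2(Q_k,Q_k^\top)\le4\Big(\mathrm{Ent}(\rho_k)-\mathrm{Ent}(\rho_{k+1})+\frac2n\sum_i\rho_k(\kappa_i)\Big).$$
By (16), (22) and $K\le n^2M$, the sum over $b\le k<K$ is at most $CM\Gamma$. Removing the conditioning moves each law by at most $2K^{-5}$ in $L^1$, and the first $b$ terms contribute at most $2b$. Thus $\Sigma_K(x)\le CM\Gamma$.

Along the actual run, (20) and (21) now give $\|\Sigma_K(X_k)\|_p\le C_pM$.

**Step 5: conclusion.** The function $f(x)=\mathbb E_x[W_b\mathbf 1_{\mathcal A}]$ does not depend on the initial points $t_i$. By (21), for $k\le K-b+1$,
$$\|f(X_k)\|_p\le C_p,\qquad|\mathbb Ef(X_k)-\mathbb EW_{k+b}|\le CK^{-5/2}.$$
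For large $K$ we have $b\le K/2$. Theorem 1, with horizon $K-b$ and exponent $a/2$, gives $\mathbb EW_K-\mathbb EW_{K+1}\le C\sqrt M/K$.

Since $h(\widehat S^K)=\bar s\circ\mathsf T(\widehat S^K)-\bar u_K-\bar e_K$, (18) and (20) give
$$\mathbb E\|h(\widehat S^K)\|^2\le C\,\mathbb Ed_{I_{K+1}}(\widehat S^K)+\frac CM\le Cn\,(\mathbb EW_K-\mathbb EW_{K+1})+\frac CM.\qquad∎$$

### 5.5 Proofs of Propositions 3 and 6

It suffices to treat $q=1$: further coordinates can be added with zero statistic, a quadratic $\mathsf R$ and initial value 0.

**A family of models.** Take $\phi(\theta)=\theta$, $s_i(z)=z$ and $\mu_i=\mathcal N(0,1)$. Given a smooth $h$ with $|h'|\le1/2$ and $|h''|\le1$, let $\mathsf R$ be the Legendre transform of $s^2/2+\int_0^sh$. Then $\mathsf T(s)=s+h(s)$, the mean field is $h$, and
$$V(s)=-\tfrac12h(s)^2-\int_0^sh.$$
The regularity constants are those of $\mathcal C$. Algorithm 1 becomes $\widehat S^{k+1}=\widehat S^k+h(\widehat S^k)+\xi_{k+1}$, with independent $\mathcal N(0,1/M)$ errors.

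**A slope followed by a cliff.** Let $\gamma=1$ for Algorithm 1 and $\gamma=1/n$ for Algorithm 2. Let $T=\gamma K$ be large and set $\alpha=T^{-1/2}$. Fix two smooth nonnegative functions:

- $\chi_0$ equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$;
- $\chi_1$ is supported in $[0,4]$, is nondecreasing on $(-\infty,3]$, and satisfies $\chi_1(1)>0$ and $\chi_1,|\chi_1'|,|\chi_1''|\le1/4$.

Take $h=\alpha\chi_0+\chi_1$. For large $T$, this function is admissible and $h\le1/2$. Moreover $V(s)-\inf V\le6$ for $s\ge-3T\alpha$.

Let $(x_k)_{k\in\mathbb Z}$ be the orbit of the increasing map $s\mapsto s+\gamma h(s\wedge3)$ through $x_0=-2T\alpha$. Let $\sigma_1$ and $\sigma_2$ be the first times at which it reaches the levels 1 and 2. Then $2K<\sigma_1\le\sigma_2\le3K$ and $\sigma_2-\sigma_1\le C/\gamma$.

Take $s_{\rm init}=x_0$ for Algorithm 1 and $s_{\rm init}=x_0-\alpha$ for Algorithm 2. In both cases there is a centered martingale $(N_k)$ such that
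$$\widehat S^k=x_0+\gamma\sum_{l<k}h(\widehat S^l)+N_k.$$
For an integer $j\le K/2$, let $\mathcal E_j=\{\max_{k\le4K}|N_k|\le j\gamma\alpha\}$. On this event,
$$x_{k-j}\le\widehat S^k\le x_{k+j}\tag{24}$$
for all $k\le4K$, up to and including the first time $\widehat S^k>3$. Indeed, $U_k=\widehat S^k-N_k+j\gamma\alpha$ dominates $\widehat S^k$, starts at $x_j$, and satisfies $U_{k+1}\le U_k+\gamma h(U_k\wedge3)$. The lower bound is symmetric.

**Proof of Proposition 3.** The choice $h(s)=-s/2$ with $s_{\rm init}=1$ gives
$$\mathbb Eh(\widehat S^K)^2\ge(4^{-K}+1/M)/4.$$
This provides the term $1/M$. It also proves the proposition when $K$ is bounded or $M\le K^{2/3}$.

Otherwise, use the cliff with $j=\lceil6K/\sqrt M\rceil$. Kolmogorov's inequality gives $\mathbb P(\mathcal E_j)\ge8/9$. For large $K$, with probability at least $1/2$, the event $\mathcal E_j$ holds and $\max_{k\le4K}|\xi_k|\le1$.

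In that case, by (24), the path stays above $-3K\alpha$ until it first reaches level 1. It does so within $j$ steps of $\sigma_1$, at a point of $[1,3]$. Hence some $K'\ge K$ satisfies
$$\mathbb P\big(\widehat S^{K'-K}\ge-3K\alpha,\ \widehat S^{K'}\in[1,3]\big)\ge\frac1{4j+2}.$$
By the Markov property, some initial point $s\ge-3K\alpha$ satisfies $\mathbb P_s(\widehat S^K\in[1,3])\ge1/(4j+2)$. From that point,
$$\mathbb Eh(\widehat S^K)^2\ge\frac{\chi_1(1)^2}{4j+2}\ge c\Big(1\wedge\frac{\sqrt M}K\Big).$$
Take the worse of the two models. For exact EM, the same argument applies with $j=0$. ∎

**Proof of Proposition 6.** By (19), (20) and $M\le K$,
$$\mathbb EN_{4K}^2\le C(1/n+T/M)\le CT/M.$$
Thus $\mathbb P(\mathcal E_j)\ge8/9$ for $j=\lceil CK/\sqrt M\rceil$, and $j\le K/2$ when $n$ is large.

Set $k_1=\sigma_1-j-1$ and $k_2=\sigma_2+j$. Both lie in $[K,4K]$, and $k_2-k_1\le C(n+j)$. Let $\tau$ be the first time at which $\widehat S^k\ge2$. Let $\psi$ be a fixed smooth function increasing from 0 on $(-\infty,1]$ to 1 on $[2,\infty)$. By (24) and Taylor's formula,
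$$\frac79\le\mathbb E\psi(\widehat S^{k_2\wedge\tau})-\mathbb E\psi(\widehat S^{k_1\wedge\tau})\le C\sum_{k=k_1}^{k_2-1}\Big(\frac{\mathbb P(\widehat S^k\in[1,2])}n+\mathbb E|\widehat S^{k+1}-\widehat S^k|^2\Big).$$
Apply (19) from time $k_1$, together with (20) and (21). The squared increments sum to at most $C(1/n+T/M^{3/2})$, which is small by the hypotheses.

Some $k\in[k_1,k_2)$ therefore satisfies $\mathbb P(\widehat S^k\in[1,2])\ge cn/(n+j)$. Since $h\ge\chi_1(1)$ on $[1,2]$, the result follows. ∎

## References

[P] *Perturbed FIEM*. Manuscript, Section 4, written in the framework of Fort, Gach and Moulines (2021).

Barato, A. C. and Seifert, U. (2015). Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.* 114, 158101.

Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quarterly* 2, 73–82.

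Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E* 60, 2721–2726.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1–38.

Drori, Y. and Shamir, O. (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*. arXiv:1910.01845.

Fort, G., Gach, P. and Moulines, E. (2021). Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. *Stat. Comput.* 31. arXiv:2012.14670.

Fort, G. and Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* 31, 1220–1259.

Fort, G. and Moulines, E. (2023). Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631.

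Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2341–2368.

Karimi, B. and Li, P. (2022). A class of two-timescale stochastic EM algorithms for nonconvex latent variable models. arXiv:2203.10186.

Karimi, B., Wai, H.-T., Moulines, E. and Lavielle, M. (2019). On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*. arXiv:1910.12521.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*.

Liu, K., Gong, Z. and Ueda, M. (2020). Thermodynamic uncertainty relation for arbitrary initial states. *Phys. Rev. Lett.* 125, 140602.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368.

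Wei, G. C. G. and Tanner, M. A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Amer. Statist. Assoc.* 85, 699–704.
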